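\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=32mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\iu}{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spa}{span}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{exm}{Example}

\title{A short proof of analyticity for isolated eigenspaces\\ of parameter-dependent operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a uniformly elliptic self-adjoint operator with compact resolvent that depends affinely, with summable coefficients, on countably many parameters. Grubi\v{s}i\'c, Hakula and Laaksonen showed that a finite-dimensional eigenspace with a uniform relative spectral gap $\delta$ extends analytically to an explicit complex region. We give a short proof, in which the eigenvalues at complex parameters are numbered by modulus and a single Neumann series yields joint analyticity. Neither a reduction to one parameter, nor Hartogs's theorem, nor a patching of local extensions is needed. The proof enlarges the radius of the region, measured in a weighted $\ell^1$ norm, from $\delta/(2+2\delta)$ to $\delta/(2+\delta)$, and no larger function of $\delta$ is possible. We read the $\ell^p$ normalization in the original statement as the sum of $p$th powers, as the original proof does. With the usual quasi-norm for $p<1$ the statement is false.
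\end{abstract}

\section{Introduction}

Eigenvalue problems with many parameters appear when the coefficients of a vibrating structure or a diffusion model are uncertain and are expanded in a series. Sparse polynomial methods for such problems converge at rates determined by how far the solution extends into the complex parameter domain. For simple eigenvalues such an extension was constructed by Andreev and Schwab \cite{AS}, and the lowest eigenpair has been studied further in e.g.\ \cite{Ng}, \cite{CL}, \cite{Ba}. When eigenvalues cross, individual eigenpairs are no longer the right objects.

\begin{exm}[Crossing eigenvalues]
In a classical example going back to Rellich, the matrix
\[
\begin{pmatrix} 3+y_1 & y_2\\ y_2 & 3-y_1\end{pmatrix}\oplus(6), \qquad y\in[-1,1]^2,
\]
has the lowest eigenvalues $3\pm\sqrt{y_1^2+y_2^2}$. They are not differentiable at the origin, and their eigenprojections are not continuous there. The sum of these two projections, however, is constant.
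\end{exm}

The main result of Grubi\v{s}i\'c, Hakula and Laaksonen \cite[Theorem 1]{GHL} says that, for affine elliptic families, the total projection of a uniformly isolated finite group of eigenvalues is analytic in an explicit region. Their proof has four stages. A one-parameter result is derived from Kato's estimate of convergence radii. It is applied along complex lines through real parameters. A further perturbation lemma gives analyticity in each variable separately. Finally, Hartogs's theorem and its infinite-dimensional extension give joint analyticity. On this route one must also know that continuations started at different real parameters agree.

Later work has treated related questions. D\"olz and Ebert \cite{DE} prove local analyticity of the eigenspace of a multiple eigenvalue by the implicit function theorem. Srivastava \cite{Sr} applies Kato's theory to clusters of Bloch bands. Alber, Bachmayr, Scheichl and Yang \cite[Section 2.4]{ABSY} extend the dominant eigenspace of a compact operator with finitely many parameters to an unspecified neighbourhood of the parameter box. They patch local projections by the identity theorem and then use Hartogs's theorem. We know of no shorter published proof of the quantitative theorem than the one in \cite{GHL}.

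In this paper we avoid the continuation altogether. At a complex parameter we number the eigenvalues by increasing modulus. The projection onto those with prescribed numbers is then defined without reference to any real parameter, so there is nothing to patch. To see that it is analytic we integrate the resolvent over circles centred at the origin. In the energy norm the unperturbed resolvent is diagonal, and its Neumann series is a power series in all the parameters at once. The result is Theorem~\ref{thm:main}. It has the hypotheses of \cite[Theorem 1]{GHL} and a larger region; the reading of one constant in \cite{GHL} is explained in Remark~\ref{rmk:norm}.

The tools are classical. Integrating a Neumann series over a contour and using the constancy of the rank is the method of Sz.-Nagy and Kato \cite{Ka}. Measuring a perturbation in the energy norm is standard for forms and in relative perturbation theory, see \cite[Section VII.4]{Ka}, \cite{Ve}, and \cite{CT} for related stability results on spectral gaps. Splitting off dominant eigenvalues by a circle about the origin is also a familiar device. Our contribution is to combine these so that the stages listed above become unnecessary.

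Section~\ref{sec:problem} fixes the setting and Section~\ref{sec:analyticity} contains the whole proof. Section~\ref{sec:collocation} records the uniform bound used in collocation, Section~\ref{sec:example} shows that the radius is optimal, and Section~\ref{sec:conclusions} concludes.

\section{Problem formulation}\label{sec:problem}

\subsection{Multiparametric variational eigenvalue problems}

Let $V\subset H\subset V^*$ be a Gel'fand triple of separable real Hilbert spaces with dense and compact embeddings. Let $b_0,b_1,\ldots$ be bounded symmetric bilinear forms on $V$, with operators $B_m\in\cL(V,V^*)$. We assume that
\begin{equation}\label{eq:ass}
b_0(v,v)\ge\alpha_0\|v\|_V^2,\qquad |b_m(u,v)|\le\kappa_m\alpha_0\|u\|_V\|v\|_V \quad (m\ge1)
\end{equation}
for all $u,v\in V$, where $\alpha_0>0$, $\kappa_m>0$ and $\|\kappa\|_{\ell^1}<1$. For $y\in\Gamma:=[-1,1]^\infty$ put
\[
b(y;\cdot,\cdot):=b_0+\sum_{m\ge1}y_mb_m,\qquad B(y):=B_0+\sum_{m\ge1}y_mB_m .
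\]
Then
\begin{equation}\label{eq:coercive}
b(y;v,v)\ge\alpha\|v\|_V^2,\qquad \alpha:=\alpha_0(1-\|\kappa\|_{\ell^1}).
\end{equation}
By the spectral theorem, the problem $B(y)u=\mu u$ has eigenvalues $0<\mu_1(y)\le\mu_2(y)\le\cdots$ tending to infinity, with eigenvectors $u_i(y)$ that form an orthonormal basis of $H$. (If $\dim V<\infty$, read $\mu_i=\infty$ for $i>\dim V$.)

\subsection{Isolated eigenspaces}

For $J\subset\N$ write $\sigma_J(y):=\{\mu_j(y)\}_{j\in J}$ and $U_J(y):=\spa\{u_j(y)\}_{j\in J}$. Following \cite{GHL}, for finite nonempty $J$ we say that $U_J$ is \emph{isolated with parameter} $\delta>0$ if
\begin{equation}\label{eq:isolated}
\dist(\sigma_J(y),\sigma_{\N\setminus J}(y))\ge\delta\max\sigma_J(y)\qquad\forall y\in\Gamma .
\end{equation}
The indices in $J$ need not be consecutive, and eigenvalues within $\sigma_J$ may cross.

\subsection{Complex parameters and the energy norm}

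From now on the spaces are complexified, the forms are extended sesquilinearly, and $V^*$ is the antidual of $V$. This preserves \eqref{eq:ass} and \eqref{eq:coercive}. The parameters range over the Banach space
\[
X:=\{z\in\C^\infty \mid \|z\|_X<\infty\},\qquad
\|z\|_X:=\frac{1}{1-\|\kappa\|_{\ell^1}}\sum_{m\ge1}\kappa_m|z_m| ,
\]
which contains $\Gamma$. The series for $B(z)$ defines a continuous affine map $X\to\cL(V,V^*)$.

Given $y\in\Gamma$, equip $V$ with the energy norm $b(y;v,v)^{1/2}$ and $V^*$ with its dual norm. We denote the resulting operator norms by $\|\cdot\|_y$. From \eqref{eq:ass} and \eqref{eq:coercive} we have
\begin{equation}\label{eq:pert}
\|B(z)-B(y)\|_y\le\frac{\alpha_0}{\alpha}\sum_{m\ge1}\kappa_m|z_m-y_m|=\|z-y\|_X .
\end{equation}
In these norms the vectors $e_i:=\mu_i(y)^{-1/2}u_i(y)$ are an orthonormal basis of $V$, and $B(y)$ is the Riesz isometry. Hence $f_i:=B(y)e_i=\mu_i(y)e_i$ are an orthonormal basis of $V^*$, and
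\begin{equation}\label{eq:diag}
(\omega-B(y))e_i=\Bigl(\frac{\omega}{\mu_i(y)}-1\Bigr)f_i,\qquad \omega\in\C .
\end{equation}

\section{Analyticity of isolated eigenspaces}\label{sec:analyticity}

\subsection{Riesz spectral projection}

Suppose that $\omega-B(z)\colon V\to V^*$ is invertible for some $\omega\in\C$. Then $B(z)$ is a closed operator in $V^*$ with domain $V$ and compact resolvent. We use the following textbook facts about such operators \cite[Theorems III.6.17 and III.6.29]{Ka}. The spectrum consists of eigenvalues of finite algebraic multiplicity, with only finitely many in any bounded set. If $\Omega$ is a positively oriented simple contour avoiding the spectrum, then
\begin{equation}\label{eq:riesz}
\frac1{2\pi\iu}\int_\Omega(\omega-B(z))^{-1}\,d\omega
\end{equation}
is the sum of the eigenprojections of the enclosed eigenvalues. It is a projection, and its rank is their total algebraic multiplicity.

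We list the eigenvalues, repeated according to algebraic multiplicity, so that
\[
|\mu_1(z)|\le|\mu_2(z)|\le\cdots .
\]
Call a finite set $J$ \emph{separated at} $z$ if this list exists, has at least $\max J$ entries, and satisfies $|\mu_j(z)|\ne|\mu_i(z)|$ whenever $j\in J$ and $i\notin J$. In that case $\sigma_J(z):=\{\mu_j(z)\}_{j\in J}$ does not depend on how ties are ordered, and it has positive distance from the rest of the spectrum. We let $P_J(z)$ be its Riesz projection, that is, the integral \eqref{eq:riesz} around $\sigma_J(z)$ and no other spectral point. Its range $U_J(z)$ has dimension $\#J$. For $J=\{1,\ldots,k\}$ we write $P_k$.

For $z\in\Gamma$, \eqref{eq:diag} shows that these definitions agree with those of Section~\ref{sec:problem}. We call $U_J$ \emph{analytic} on an open subset of $X$ if $z\mapsto P_J(z)\in\cL(V^*,V)$ is Fr\'echet holomorphic there. This implies the analyticity of all the functions $z\mapsto(P_J(z)v,u)_H$, $u,v\in V$, which is what \cite{GHL} requires.

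\subsection{Analyticity for one spectral gap}

Given $\delta>0$, we set
\[
\theta:=\frac{\delta}{2+\delta},\qquad\text{so that}\qquad 1+\delta=\frac{1+\theta}{1-\theta}.
\]

\begin{prp}\label{prp:gap}
Assume \eqref{eq:ass}. Let $y\in\Gamma$ and $k\in\N$ satisfy $\mu_{k+1}(y)\ge(1+\delta)\mu_k(y)$. Then, in the ball $\|z-y\|_X<\theta$, the set $\{1,\ldots,k\}$ is separated and $P_k$ is holomorphic.
\end{prp}

\begin{proof}
Let $r:=(1+\theta)\mu_k(y)$, so that $r\le(1-\theta)\mu_{k+1}(y)$. For $|\omega|=r$ and every $i$ we have
\[
\Bigl|\frac{\omega}{\mu_i(y)}-1\Bigr|\ge\Bigl|\frac{r}{\mu_i(y)}-1\Bigr|\ge\theta .
\]
By \eqref{eq:diag}, $R(\omega):=(\omega-B(y))^{-1}$ exists and $\|R(\omega)\|_y\le1/\theta$. By \eqref{eq:pert}, $\omega-B(z)$ is therefore invertible for all $z$ in the ball, with
\begin{equation}\label{eq:neumann}
(\omega-B(z))^{-1}=\sum_{n=0}^\infty\bigl[R(\omega)(B(z)-B(y))\bigr]^nR(\omega).
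\end{equation}
The $n$th term is a homogeneous polynomial of degree $n$ in $z-y$, of norm at most $\theta^{-n-1}\|z-y\|_X^n$. Integrating term by term, we see that the projection
\[
Q(z):=\frac1{2\pi\iu}\int_{|\omega|=r}(\omega-B(z))^{-1}\,d\omega
\]
is a power series in $z-y$ that converges uniformly on every smaller ball. So $Q$ is holomorphic.

Two projections at distance less than one have the same rank, since each is injective on the range of the other. Thus $Q(z)$ has the rank of $Q(y)$, which is $k$. This means that $B(z)$ has exactly $k$ eigenvalues in the disc $|\omega|<r$ and none on its boundary. They are necessarily $\mu_1(z),\ldots,\mu_k(z)$. Hence $\{1,\ldots,k\}$ is separated at $z$ and $P_k(z)=Q(z)$.
\end{proof}

\subsection{Analyticity for an arbitrary isolated eigenspace}

\begin{thm}\label{thm:main}
Assume \eqref{eq:ass}. Let $J\subset\N$ be finite and let $U_J$ be isolated with parameter $\delta>0$. Then $J$ is separated, and $U_J$ is analytic, throughout
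\[
G:=\Bigl\{z\in X \Bigm| \dist\nolimits_X(z,\Gamma)<\frac{\delta}{2+\delta}\Bigr\}.
\]
In particular, if $\kappa\in\ell^p$ for some $p\in(0,1]$ and $\varepsilon\in(0,1)$, then $y\mapsto U_J(y)$ extends analytically to
\begin{equation}\label{eq:tau}
E(\tau):=\{z\in\C^\infty\mid\dist(z_m,[-1,1])<\tau_m\ \ \forall m\},\qquad
\tau_m:=\frac{(1-\varepsilon)(1-\|\kappa\|_{\ell^1})\,\kappa_m^{p-1}}{2(1+\delta^{-1})\sum_{n}\kappa_n^p}.
\end{equation}
\end{thm}

\begin{proof}
Let $\partial J$ be the finite set of those $k\in\N$ for which exactly one of $k$ and $k+1$ belongs to $J$. For $k\in\partial J$ and $y\in\Gamma$, condition \eqref{eq:isolated} gives
\[
\mu_{k+1}(y)-\mu_k(y)\ge\delta\max\sigma_J(y)\ge\delta\mu_k(y).
\]
Since $G$ is the union of the balls $\|z-y\|_X<\theta$, Proposition~\ref{prp:gap} shows that $\{1,\ldots,k\}$ is separated and $P_k$ is holomorphic in all of $G$.

Now $\max J\in\partial J$, and every index in $J$ is divided from every index outside $J$ by some cut $\{1,\ldots,k\}$ with $k\in\partial J$. So $J$ is separated in $G$. Put $s_k:=\mathbf 1_J(k)-\mathbf 1_J(k+1)$. Telescoping gives $\mathbf 1_J=\sum_{k\in\partial J}s_k\mathbf 1_{\{1,\ldots,k\}}$, and therefore
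\begin{equation}\label{eq:sum}
P_J=\sum_{k\in\partial J}s_kP_k
\end{equation}
is holomorphic in $G$.

Finally, let $z\in E(\tau)$ and let $y_m$ be the point of $[-1,1]$ nearest to $z_m$. Then
\begin{equation}\label{eq:incl}
\|z-y\|_X\le\frac{\sum_m\kappa_m\tau_m}{1-\|\kappa\|_{\ell^1}}=(1-\varepsilon)\frac{\delta}{2+2\delta}<(1-\varepsilon)\theta ,
\end{equation}
so $z\in G$.
\end{proof}

\begin{rmk}\label{rmk:norm}
In \cite[Theorem 1]{GHL} the sum $\sum_n\kappa_n^p$ in \eqref{eq:tau} is written $\|\kappa\|_{\ell^p}$. The proof there uses the equality in \eqref{eq:incl}, so the symbol has to mean this sum, and Theorem~\ref{thm:main} contains that result in full. If the symbol is read as the quasi-norm $(\sum_n\kappa_n^p)^{1/p}$, the statement still follows from Theorem~\ref{thm:main} when $p=1$ or $\sum_n\kappa_n^p\ge1$, because the region is then no larger. In general that reading is false, as Section~\ref{sec:example} shows.
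\end{rmk}

\begin{rmk}
Theorem~\ref{thm:main} also covers analyticity in the coordinatewise sense. Holomorphy on $G$ gives joint holomorphy in any finite set of variables. Moreover, $\sum_m\kappa_m(1+\tau_m)<\infty$, so by dominated convergence a sequence that converges coordinatewise in $E(\tau)$ converges in $X$. Hence $P_J$ is continuous on $E(\tau)$ for the product topology, and for every finer one.
\end{rmk}

\section{A uniform bound for stochastic collocation}\label{sec:collocation}

The collocation error estimate \cite[Proposition 3]{GHL} involves the supremum of the approximated function over $\overline{E(\tau)}$, the set given by \eqref{eq:tau} with non-strict inequalities. The series \eqref{eq:neumann} controls this as well.

\begin{cor}
Under the assumptions of Theorem~\ref{thm:main}, with $\tau$ as in \eqref{eq:tau}, we have $\overline{E(\tau)}\subset G$ and
\[
\|P_J(z)\|_{\cL(V^*,V)}\le\frac{4}{\alpha\varepsilon\theta}\sum_{k\in\partial J}\mu_k(0)\qquad\forall z\in\overline{E(\tau)} .
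\]
In particular the vectors $\hat u_j(z):=P_J(z)u_j(0)$, $j\in J$, which are approximated in \cite{GHL}, are analytic and bounded in $V$ on this set.
\end{cor}

\begin{proof}
The estimate \eqref{eq:incl} remains valid on $\overline{E(\tau)}$. With $y$ chosen as there and $k\in\partial J$, summing the bounds for the terms of \eqref{eq:neumann} gives
\[
\|P_k(z)\|_y\le\frac{(1+\theta)\mu_k(y)}{\theta-\|z-y\|_X}\le\frac{2\mu_k(y)}{\varepsilon\theta}.
\]
Since $b(y;v,v)\le2b_0(v,v)$, the min-max principle yields $\mu_k(y)\le2\mu_k(0)$. By \eqref{eq:coercive} we have $\|\cdot\|_{\cL(V^*,V)}\le\alpha^{-1}\|\cdot\|_y$. Now apply \eqref{eq:sum}.
\end{proof}

\section{Example: two coupled modes}\label{sec:example}

Fix $\delta>0$, and choose $t\in(\theta,1)$, $h\in(0,1/2)$ and $c,s>0$ with $c^2+s^2=1$. Put $\lambda_1=1-t$, $\lambda_2=1+t$ and $\lambda_i=i+1$ for $i\ge3$. Let $H=\ell^2$, and let $V$ be the weighted space with inner product $b_0(u,v)=\sum_i\lambda_iu_iv_i$. Let $B_m=0$ for $m\ge2$, and let $B_1$ act only on the first two coordinates, in such a way that the corresponding block of $B(z)$ is
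\[
\begin{pmatrix}\lambda_1(1+cw)&s\sqrt{\lambda_1\lambda_2}\,w\\ s\sqrt{\lambda_1\lambda_2}\,w&\lambda_2(1-cw)\end{pmatrix},\qquad w:=hz_1 .
\]
In the orthonormal coordinates $\sqrt{\lambda_i}\,v_i$ of $V$, the block of $b_1$ is $h$ times a reflection. So \eqref{eq:ass} holds with $\alpha_0=1$ and $\kappa_m=2^{1-m}h$. The eigenvalues of the block are
\[
1-tcw\pm\sqrt{d(w)},\qquad d(w):=(t-cw)^2+(1-t^2)s^2w^2 .
\]
At $w=0$ their ratio is $(1+t)/(1-t)>1+\delta$. Hence $U_{\{1\}}$ is isolated with parameter $\delta$ for all sufficiently small $h$.

For $w\in[-h,h]$ the off-diagonal entry $f(w)$ of the projection $P_1$ satisfies
\[
4d(w)f(w)^2=(1-t^2)s^2w^2 .
\]
By the identity theorem, any analytic extension to a connected open set satisfies the same equation. But $d$ vanishes at
\[
w_*:=\frac{t}{c+\iu s\sqrt{1-t^2}},\qquad |w_*|=\frac{t}{\sqrt{1-s^2t^2}},
\]
and the right-hand side does not. So $U_{\{1\}}$ has no analytic extension to a region that contains $z_*:=(w_*/h,0,0,\ldots)$ and meets the $z_1$-plane in a convex neighbourhood of $[-1,1]$. This has two consequences.

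First, $\|z_*\|_X=|w_*|/(1-2h)$. This is arbitrarily close to $\theta$ if we take $t$ close to $\theta$, then $s$ small, and then $h$ small. Thus $\delta/(2+\delta)$ cannot be replaced in Theorem~\ref{thm:main} by any larger number depending only on $\delta$.

Second, let $p<1$ and replace the sum in \eqref{eq:tau} by the quasi-norm, which here equals $h(1-2^{-p})^{-1/p}$. Then $h\tau_1$ is a constant multiple of $(1-2h)h^{p-1}$ and tends to infinity as $h\to0$. For small $h$ the region $E(\tau)$ then contains $z_*$, which proves the last assertion of Remark~\ref{rmk:norm}.

\section{Conclusions and future prospects}\label{sec:conclusions}

For affine elliptic families satisfying \eqref{eq:ass}, the analytic extension of a finite-dimensional isolated eigenspace has a direct description on $G$: it is spanned by the generalized eigenvectors whose eigenvalues have the same numbers when ordered by modulus. With this description, analyticity follows from one Neumann series and the constancy of rank, and the resulting radius is optimal in terms of $\delta$ alone.

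The norm of $X$ treats all perturbations as if they acted in the same direction. For diffusion coefficients expanded in locally supported functions, \eqref{eq:pert} can be far from sharp. Sharper versions of that one estimate, and their effect on collocation rates, are a natural topic for further work.

\end{document}
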